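# Which Increases in Risk Postpone Every Replacement?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm holds a perpetual option to replace its production process, and demand is a smooth, nondegenerate, time-homogeneous diffusion. We determine, in any dimension, the changes of volatility that enlarge the waiting region for all profit functions. They form at most a one-parameter family. For a geometric Brownian motion with drift $\mu$ below the interest rate $\gamma$, the variance rate $\sigma^2$ must become $\sigma^2(1+\varepsilon x^{-\mu/\sigma^2})$, so raising $\sigma$ qualifies only when $\mu=0$.

For integrable profits of power growth, raising $\sigma$ still postpones every one-sided trigger and every trigger lying ahead of the trend. If $\mu\ne0$, it hastens the other trigger of each waiting band narrower than an explicit width. For Ornstein–Uhlenbeck demand with reversion speed $\kappa$ and bounded profits, all one-sided triggers are postponed if and only if $\gamma\ge2\kappa$. We also treat successive replacements and an exit option.

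**Keywords:** replacement policies; comparative statics; exit decision; real options; optimal stopping.

## 1. INTRODUCTION

A firm that considers a new technology, or a smaller plant, compares two streams of profit driven by the same uncertain demand. The usual advice of real options theory is that a more uncertain market is a reason to wait (see Dixit and Pindyck (1994) [7]). Rigorous versions of this advice normally concern a fixed reward paid upon stopping. They rest on convexity, either of the reward (see Hobson (1998) [10]) or of the fundamental solutions of the demand process (see Alvarez (2003) [2]). A replacement does not fit this pattern. Its reward is the present value of a difference of profits, which changes with the volatility and need not be convex.

Almeida, Nunes and Oliveira (2021) [1] consider a geometric Brownian demand and two profit functions that cross once, one linear and one isoelastic. Using explicit formulas, they find that volatility delays the replacement both when the new process is riskier and when it is safer. This suggests that the shape of the profits plays no role, and leads to our question:

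*Which increases in risk postpone the replacement, whatever the two profit functions are?*

Throughout, postponing means enlarging the set of demand levels at which the firm waits. We do not compare calendar times. Our answers are the following.

- Apart from its size, there is at most one such way of adding risk, and we identify it (Proposition 4.2). This follows from a characterization of all pairs of smooth nondegenerate diffusions whose waiting regions are always nested (Proposition 4.1).
- In the model of [1], raising $\sigma$ is not of this kind unless the drift is zero. What survives depends on the side and the width of the waiting band (Proposition 5.1). The conclusion of [1] may fail even for isoelastic profits, if they cross twice, and for profits that cross once, if demand reverts to its mean.
- The comparisons extend to successive replacements, under the conditions of Proposition 6.1. This gives the effect of volatility on the investment threshold with an exit option, which is not determined in [1].

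Several earlier results are close to ours. Quah and Strulovici (2013) [13] prove that a more patient agent stops later, for arbitrary payoffs. The sufficiency in Proposition 4.1 combines this principle with the familiar division of the value by a positive function (see Dayanik and Karatzas (2003) [6]). The necessity, which we have not found in the literature, shows that there is no other mechanism. It is in the spirit of the theorem of Blumenthal, Getoor and McKean (1962) [4] on processes with the same hitting distributions.

For a single replacement with a monotone profit difference and geometric Brownian demand, the effect of volatility can be read from the record-setting news principle (see Boyarchenko (2004) [5]). Stopping boundaries for general running profits are characterized by Rüschendorf and Urusov (2008) [14] and by Guerra, Nunes and Oliveira (2017) [9]. Kwon (2010) [12] shows, in a particular invest-or-exit model of a declining market, that volatility may lower the investment threshold. His model is not a special case of ours, but this threshold lies on the side where Proposition 5.1 allows a reversal.

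Section 2 presents the model and Section 3 the equations satisfied by the value. Section 4 answers the main question, Section 5 studies individual triggers, and Section 6 adds further options. All proofs are in Appendix A.

## 2. MODEL

Demand is a diffusion $X$ on a connected open set $D\subset\mathbb R^d$, and the interest rate is $\gamma>0$. We write

$$\mathcal Lu=\sum_{i,j}a_{ij}\,\partial_{ij}u+m\cdot\nabla u-\gamma u ,$$

where the drift $m$ and the matrix $a$, which is half the instantaneous covariance, are smooth, and $a$ is positive definite. The formal adjoint of $\mathcal L$ is $\mathcal L^*$.

The firm earns $\Pi_1(X)$ and may pay $R$ to earn $\Pi_2(X)$ instead. Only the *excess profit* of the current process,

$$\pi=\Pi_1-\Pi_2+\gamma R,$$

matters for the decision. We assume that $\pi$ is Borel and locally bounded. The value of waiting and the *waiting region* are

$$V(x)=\sup_\tau E_x\int_0^\tau e^{-\gamma s}\pi(X_s)\,ds,\qquad C=C(\pi)=\{V>0\}. \tag{2.1}$$

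The supremum is over stopping times bounded by the exit time of some relatively compact subset of $D$. Thus $V\in[0,\infty]$ is always defined.

Let $G\pi(x)=E_x\int_0^\infty e^{-\gamma s}\pi(X_s)\,ds$. We call $\pi$ *integrable* if $X$ does not leave $D$ and $G|\pi|$ is locally bounded. In that case dominated convergence shows that (2.1) is the supremum over all stopping times, as in [1].

A tilde marks the objects of a second model on the same set $D$, with the same $\pi$. We say that the second model *postpones every replacement* if $C(\pi)\subset\tilde C(\pi)$ for all $\pi$.

The model of [1] has $D=(0,\infty)$ and

$$dX_t=\mu X_t\,dt+\sigma X_t\,dW_t,\qquad \gamma>\mu. \tag{2.2}$$

The roots of $\frac{\sigma^2}{2}\beta(\beta-1)+\mu\beta=\gamma$ satisfy $\beta_1<0$ and $\beta_2>1$, and $\beta_2$ decreases with $\sigma$.

## 3. HAMILTON–JACOBI–BELLMAN EQUATIONS

Let $U$ be a smooth domain, relatively compact in $D$, and let $V^U$ be the value when the firm must stop on leaving $U$. We use the following classical result (see Bensoussan and Lions (1982) [3, Chapter 3]). The function $V^U$ belongs to $W^{2,q}(U)$ for every $q<\infty$, vanishes on $\partial U$, and satisfies

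$$\min\{-\mathcal LV^U-\pi,\;V^U\}=0\quad\text{a.e. in }U. \tag{3.1}$$

Dynkin's formula is valid for functions with this regularity (see Krylov (1980) [11, Section 2.10]). The next lemma collects the standard consequences that we need.

**Lemma 3.1.**

(a) *If $g\ge0$ is of class $C^2$ and $-\mathcal Lg\ge\pi$, then $V\le g$.*

(b) *If $V$ is locally bounded, then $V\in W^{2,q}_{\rm loc}\cap C^1$ for all $q<\infty$. Moreover, $-\mathcal LV=\pi1_C$ a.e., and $\pi\le0$ a.e. outside $C$.*

(c) *If $\pi$ is integrable, then $V=G(\pi1_C)$, and it is optimal to replace on leaving $C$. In particular, every component of $C$ meets $\{\pi>0\}$.*

## 4. THE REPLACEMENT OPTION

### 4.1. Two arbitrary markets

We first allow the models to differ in volatility, drift and interest rate.

**Proposition 4.1.** *The following statements are equivalent.*

(i) *The second model postpones every replacement.*

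(ii) *$C(\pi)\subset\tilde C(\pi)$ for all continuous $\pi$ with compact support.*

(iii) *There are smooth functions $k>0$ and $c\ge0$ such that*

$$\tilde{\mathcal L}(ku)=\mathcal Lu+cu\quad\text{for all smooth }u. \tag{4.1}$$

*When they hold, $\tilde V\ge kV$ for every $\pi$.*

In economic terms, the second firm must be the first one with its value measured in different units, $k$, and its interest rate reduced by $c$.

### 4.2. A pure change of risk

**Proposition 4.2.** *Suppose that the two models have the same drift and interest rate. The second postpones every replacement if and only if $\tilde a=(1+\rho)\,a$, where the scalar function $\rho>-1$ satisfies*

$$2a\nabla\rho+\rho\,m=0\qquad\text{and}\qquad\mathcal L\rho\le0. \tag{4.2}$$

*In that case $\tilde V\ge V/(1+\rho)$.*

The first condition in (4.2) determines $\rho$ up to a constant factor. It has a nonzero solution exactly when $a^{-1}m$ is a gradient. In dimension one, $\rho$ is a multiple of the square root of the scale density.

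With several risk factors, all variances and covariances must be multiplied by the same function. Raising the volatility of just one factor therefore never postpones every replacement, even if there is no drift.

**Corollary 4.1.**

(a) *In model (2.2), a smooth positive local volatility $\tilde\sigma(x)$ postpones every replacement if and only if*

$$\tilde\sigma^2(x)=\sigma^2\big(1+\varepsilon x^{-\mu/\sigma^2}\big)\quad\text{for some }\varepsilon\ge0 .$$

*A constant $\tilde\sigma>\sigma$ does so if and only if $\mu=0$.*

(b) *Let $dX_t=-\kappa X_t\,dt+\sigma\,dW_t$ on $\mathbb R$, with $\kappa>0$. If $\gamma\ge\kappa/2$, the volatilities that postpone every replacement are given by $\tilde\sigma^2(x)=\sigma^2(1+\varepsilon e^{\kappa x^2/(2\sigma^2)})$, $\varepsilon\ge0$. If $\gamma<\kappa/2$, no change of volatility does so.*

Thus, in a growing market, the added risk must be relatively larger at low demand. In a declining market it must be relatively larger at high demand.

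The failure of a proportional increase has a simple explanation. Multiplying $\pi$ by a positive constant does not change the decision. Hence doubling the variance has the same effect on $C$ as halving both the interest rate and the drift. The first change enlarges the waiting region, while the second displaces it. The next section compares these two effects.

## 5. COMPARATIVE STATICS

Now let $d=1$, and compare two constant volatilities $\sigma<\tilde\sigma$. A *band* is a component $(l,r)$ of a waiting region. Its endpoints that belong to $D$ are its *triggers*. A band with exactly one trigger is *one-sided*.

A trigger of $C$ is *postponed* if it belongs to $\tilde C$. A trigger of $\tilde C$ is *hastened* if it belongs to $C$. When $C$ and $\tilde C$ are overlapping intervals, these terms mean that volatility moves the threshold strictly outward and strictly inward, respectively.

### 5.1. Geometric Brownian demand

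In model (2.2) we assume that

$$|\pi(x)|\le K(1+x^p)\quad\text{for some }K\text{ and some }0\le p<\tilde\beta_2 . \tag{5.1}$$

Then $\pi$ is integrable in both models. If $\mu>0$, the upper trigger of a band is *ahead of* the trend and the lower one is *behind* it. If $\mu<0$, the roles are reversed. Define the critical width

$$\Lambda(\sigma)=\exp\left\{\frac1{\beta_2-\beta_1}\left|\ln\frac{\gamma-\mu\beta_1}{\gamma-\mu\beta_2}\right|\right\}.$$

**Proposition 5.1.** *Assume (2.2) and (5.1).*

(a) *The trigger of every one-sided band of $C$ is postponed. So is every upper trigger if $\mu\ge0$, and every lower trigger if $\mu\le0$.*

(b) *Let $\mu\ne0$, and let $(l,r)$ be a band of $\tilde C$ with two triggers and $r/l\le\Lambda(\sigma)$. Then its trigger behind the trend is hastened.*

(c) *Let $\mu\neq0$ and $0<l<r<\infty$. There is a smooth, compactly supported $\pi$ for which $\tilde C=(l,r)$ and the trigger behind the trend is hastened. If $r/l>\Lambda(\tilde\sigma)$, there is also one for which $C=(l,r)$ and the trigger behind the trend is postponed.*

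Parts (a) and (b) make no assumption on the shape of the profits. Part (c) shows that, for wider bands with two triggers, the shape does matter. For the parameters of [1, Table 1], namely $\mu=0.001$, $\sigma^2=0.005$ and $\gamma=0.01$, we get $\Lambda\approx1.11$.

Profits that cross once give a one-sided band whenever there is a trigger at all. This is why both cases of [1] lead to the same conclusion. A reversal appears in the same family of profits as soon as they cross twice.

**Corollary 5.1.** *Assume (2.2), with $\mu\ne0$, and let $1<\theta<\tilde\beta_2$. Take $\Pi_1(x)=\theta x-b_1$ and $\Pi_2(x)=x^\theta-b_2$, where $b_1-b_2-\gamma R=\theta-1-\varepsilon$. For small $\varepsilon>0$, both $C$ and $\tilde C$ are intervals with two triggers. Raising the volatility from $\sigma$ to $\tilde\sigma$ moves both triggers strictly up if $\mu>0$, and both strictly down if $\mu<0$.*

These fixed costs violate condition (4.2) of [1], and are set aside there as leading to immediate replacement. The corollary shows that the firm may in fact wait.

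### 5.2. Mean-reverting demand

The robustness of one-sided triggers also depends on the dynamics. Let $X$ be the deviation of demand, or of its logarithm, from a long-run level:

$$dX_t=-\kappa X_t\,dt+\sigma\,dW_t,\qquad\kappa>0. \tag{5.2}$$

**Proposition 5.2.** *Assume (5.2), and fix $\sigma<\tilde\sigma$.*

(a) *If $\gamma\ge2\kappa$, then for every bounded $\pi$ the trigger of every one-sided band of $C$ is postponed.*

(b) *If $\gamma<2\kappa$, there is a bounded continuous $\pi$, nonnegative up to some point and negative beyond it, such that $C=(-\infty,r)$ and $\tilde C=(-\infty,\tilde r)$ with $\tilde r<r$.*

The replacement in (b) increases the risk in the sense of [1], yet a more volatile market makes the firm undertake it at a lower demand.

## 6. THE EFFECT OF THE EXIT OPTION

Suppose that the firm can use processes with profits $\Pi_1,\dots,\Pi_N$, in this order, paying $R_j$ to pass from $j$ to $j+1$. The values of the successive stages are $\mathcal W_N=G\Pi_N$ and

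$$\mathcal W_j(x)=\sup_\tau E_x\Big[\int_0^\tau e^{-\gamma s}\Pi_j(X_s)\,ds+e^{-\gamma\tau}\big(\mathcal W_{j+1}(X_\tau)-R_j\big)\Big].$$

The waiting region of stage $j<N$ is $C_j=\{\mathcal W_j>\mathcal W_{j+1}-R_j\}$. The problem with exit in [1] has $N=3$, $\Pi_3=0$, $R_1=R$ and $R_2=S$, the cost of abandonment.

One might expect volatility to hasten the first replacement, because it can make the later options more valuable. In the following cases it does not.

**Proposition 6.1.**

(a) *Suppose that the two models satisfy the conditions of Proposition 4.2, including (4.2), and that all the $\Pi_j$ are integrable in both. Then $C_j\subset\tilde C_j$ for every $j<N$.*

(b) *Assume (2.2), with $\sigma<\tilde\sigma$, and let all the $\Pi_j$ satisfy (5.1). Suppose that, for each $2\le j<N$, each of $C_j$ and $\tilde C_j$ is a single one-sided band, with the trigger on the same side. Then Proposition 5.1(a) holds for $C_j$ and $\tilde C_j$ at every stage $1\le j<N$.*

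In (b), the side may change from one stage to the next, and the first waiting region may have any form.

**Corollary 6.1.** *Assume (2.2), and let $\Pi_i(x)=a_ix^{\theta_i}-b_i$ for $i=1,2$, with $a_i>0$ and $1\le\theta_1<\theta_2$. Assume the cost conditions of [1, Section 6.1]:*

$$b_1\le b_2+\gamma R,\qquad b_2>\gamma S,\qquad b_1\le\gamma(R+S).$$

*Then the replacement threshold in the presence of the exit option is strictly increasing in $\sigma$, on the range where $\theta_2<\beta_2$.*

## 7. CONCLUSION

For a perpetual replacement under diffusion demand, the rule that uncertainty delays action holds for all profits only if risk is added in the form (4.2). An ordinary increase in the volatility of a geometric Brownian motion has this form only when there is no drift. Otherwise it postpones one-sided triggers and triggers ahead of the trend, while narrow bands slide in the direction of the trend. Jumps, deadlines and time-dependent profits are not covered by our results.

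## A. APPENDIX – Proofs

### A.1. Section 3

**Proof of Lemma 3.1.** Part (a) follows from Dynkin's formula.

For (b), take smooth domains $U_n\uparrow D$. Then $V^{U_n}\uparrow V$, and the sets $O_n=\{V^{U_n}>0\}$ increase to $C$. The derivatives of $V^{U_n}$ vanish a.e. on its zero set. Hence (3.1) gives $-\mathcal LV^{U_n}=\pi1_{O_n}$ a.e. in $U_n$, and $\pi\le0$ a.e. on $U_n\setminus O_n$. The interior estimate [8, Theorem 9.11] bounds the sequence in $W^{2,q}_{\rm loc}$, so we may pass to the limit.

For (c), apply Dynkin's formula to $V$ up to the exit time $\tau_n$ of $U_n$. Since $0\le V\le G|\pi|$,

$$E_x\big[e^{-\gamma\tau_n}V(X_{\tau_n})\big]\le E_x\int_{\tau_n}^\infty e^{-\gamma s}|\pi(X_s)|\,ds\longrightarrow0 .$$

This gives $V=G(\pi1_C)$. By the strong Markov property, $V(x)$ is the expected discounted excess profit up to the exit from $C$. That expectation is not positive if $\pi\le0$ on the component containing $x$. ∎

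### A.2. Section 4

**Proof of Proposition 4.1.** Clearly (i) implies (ii).

*(iii) implies (i).* Fix $U$, and put $O=\{V^U>0\}$ and $u=kV^U$. Then $u=0$ on $\partial O$. By (3.1) and (4.1),

$$-\tilde{\mathcal L}u=\pi-cV^U\le\pi\quad\text{a.e. in }O .$$

Dynkin's formula for $\tilde X$, up to its exit from $O$, gives $kV^U\le\tilde V$. Letting $U\uparrow D$, we obtain $kV\le\tilde V$.

*(ii) implies (iii).* We proceed in three steps.

*Step 1. If $w$ is a positive solution of $\tilde{\mathcal L}^*w=0$ in a ball $B'\subset D$ centred at $y$, then $\mathcal L^*w(y)\le0$.*

Let $B$ be a smaller concentric ball, and let $f\ge0$ be a smooth function that is positive exactly on $B$. Choose $g\ge0$ in $C_c^\infty(B')$, equal near $\bar B$ to a constant $K$ with $\tilde\gamma K\ge\sup|\mathcal Lf|$. Define

$$\pi=-\mathcal Lf-(\tilde{\mathcal L}g)^+ .$$

This function is continuous and has compact support. It equals $-\mathcal Lf$ on $B$, it is nonpositive outside $B$, and $\pi\le-\tilde{\mathcal L}g$ everywhere.

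Stopping at the exit from $B$ shows that $V\ge f$. Therefore $B\subset C\subset\tilde C$. By Lemma 3.1(a), $\tilde V\le g$, so $\tilde V$ has compact support in $B'$. Lemma 3.1(b) and integration by parts now give

$$0=-\int\tilde V\,\tilde{\mathcal L}^*w=\int_{\tilde C}w\pi\le\int_Bw\pi=-\int f\,\mathcal L^*w .$$

Shrinking $B$ to $y$ proves the claim.

*Step 2. If $P$ is a polynomial of degree at most two with $P(y)>0$ and $\tilde{\mathcal L}^*P(y)=0$, then $\mathcal L^*P(y)\le0$.*

On the ball of radius $t$ centred at $y$, consider the problem $\tilde{\mathcal L}^*e=-\tilde{\mathcal L}^*P$, with zero boundary values. Rescale to the unit ball and multiply the equation by $t^2$. As $t\to0$, the operator converges to an elliptic operator with constant coefficients and no lower-order terms. By Schauder theory [8, Chapter 6], for small $t$ it has a uniformly bounded inverse from $C^{1/2}$ to the functions of $C^{2,1/2}$ that vanish on the boundary.

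Since $\tilde{\mathcal L}^*P(y)=0$, the rescaled right-hand side has norm $O(t^3)$. Hence the derivatives of $e$ of order $j\le2$ at $y$ are $O(t^{3-j})$. For small $t$, the function $w=P+e$ is a solution that is positive near $y$. Apply Step 1 to it and let $t\to0$.

*Step 3.* Let $H$ be the space of polynomials of degree at most two with $\tilde{\mathcal L}^*P(y)=0$. It contains some $P_0$ with $P_0(y)=1$. If $P\in H$ and $P(y)=0$, then Step 2 applies to $P_0+sP$ for every real $s$, which forces $\mathcal L^*P(y)=0$. Therefore

$$\mathcal L^*P(y)=-c(y)P(y)\ \text{ on }H,\qquad c(y)=-\mathcal L^*P_0(y)\ge0 .$$

The functional $P\mapsto\mathcal L^*P(y)+c(y)P(y)$ vanishes on $H$, so it is a multiple $k(y)$ of $P\mapsto\tilde{\mathcal L}^*P(y)$. As $y$ is arbitrary,

$$\mathcal L^*+c=k\tilde{\mathcal L}^* .$$

The second-order terms give $a=k\tilde a$. Thus $k$ is smooth and positive, and then $c$ is smooth. Taking adjoints yields (4.1). ∎

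**Proof of Proposition 4.2.** Put $1+\rho=1/k$. Then (4.1) says that $\mathcal L((1+\rho)u)-\tilde{\mathcal L}u$ is $u$ times a nonpositive function. When the drifts and interest rates agree, this difference equals

$$\sum_{i,j}\big((1+\rho)a_{ij}-\tilde a_{ij}\big)\partial_{ij}u+(2a\nabla\rho+\rho m)\cdot\nabla u+(\mathcal L\rho)\,u .$$

Comparing coefficients gives the result. ∎

**Proof of Corollary 4.1.** In (a), the first condition of (4.2) gives $\rho=\varepsilon x^{-\mu/\sigma^2}$. Then

$$\mathcal L\rho=-\Big(\gamma-\frac\mu2+\frac{\mu^2}{2\sigma^2}\Big)\rho .$$

The bracket is positive because $\gamma>\max(\mu,0)$, so the second condition means $\varepsilon\ge0$.

In (b), we get $\rho=\varepsilon e^{\kappa x^2/(2\sigma^2)}$, and $\rho>-1$ forces $\varepsilon\ge0$. The conclusion follows from

$$\mathcal L\rho=-\Big(\gamma-\frac\kappa2+\frac{\kappa^2x^2}{2\sigma^2}\Big)\rho .\qquad∎$$

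### A.3. Section 5

In dimension one, Green's identity reads

$$\int_l^r\big(w\,\mathcal Lu-u\,\mathcal L^*w\big)=\Big[awu'-(aw)'u+mwu\Big]_l^r . \tag{A.1}$$

In the next lemma, a hat marks a model with the same drift and interest rate. Its coefficient $\hat a$ may be larger than, smaller than or equal to $a$.

**Lemma A.1.** *Let $\pi$ be integrable in both models, and let $(l,r)$ be a band of $C$ with $r\in D$. Let $w$ solve $\hat{\mathcal L}^*w=0$, with $w>0$ on $(l,r]$. Assume one of the following:*

- *$l\in D$ and $w(l)=0$;*
- *$l$ is the lower end of $D$, $w\pi$ is Lebesgue integrable near $l$, and the bracket in (A.1) tends to zero at $l$, both for $(a,u)=(a,V)$ and for $(a,u)=(\hat a,\hat V)$.*

*Then*

$$\int_l^rw\pi=\int_l^rV\,\big((\hat a-a)w\big)'' . \tag{A.2}$$

*If this number is positive, then $r\in\hat C$. The mirror statement holds for lower triggers.*

**Proof.** As $V$ is nonnegative and $C^1$, both $V$ and $V'$ vanish at each trigger. On the band, $\pi=-\mathcal LV$. Moreover, $\mathcal L^*w=-((\hat a-a)w)''$. Hence (A.2) follows from (A.1).

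Suppose that $r\notin\hat C$, so that $\hat V(r)=\hat V'(r)=0$. By Lemma 3.1(b), $\pi\le-\hat{\mathcal L}\hat V$ a.e. In the first case, (A.1) gives

$$\int_l^rw\pi\le-\int_l^rw\,\hat{\mathcal L}\hat V=-(\hat aw)'(l)\,\hat V(l)\le0 .$$

In the second case the middle term is zero, and again $\int_l^rw\pi\le0$. ∎

**Proof of Proposition 5.1.** Write $\Delta=\beta_2-\beta_1$ and

$$A_i=\gamma-\mu\beta_i=\tfrac{\sigma^2}2\beta_i(\beta_i-1)>0,\qquad\text{so that}\quad A_1-A_2=\mu\Delta .$$

The functions $y^{-\beta_i-1}$ solve $\mathcal L^*w=0$. For upper and lower triggers we use, respectively,

$$u_l(y)=y^{-\beta_1-1}\big[1-(l/y)^\Delta\big],\qquad v_r(y)=y^{-\beta_2-1}\big[1-(y/r)^\Delta\big],$$

where $l=0$ and $r=\infty$ are allowed. Differentiation gives

$$\begin{aligned}\tfrac{\sigma^2}2(y^2u_l)''&=y^{-\beta_1-1}\big[A_1-A_2(l/y)^\Delta\big],\\ \tfrac{\sigma^2}2(y^2v_r)''&=y^{-\beta_2-1}\big[A_2-A_1(y/r)^\Delta\big].\end{aligned} \tag{A.3}$$

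To handle one-sided bands, we use the resolvent formula

$$Gh(x)=\frac2{\sigma^2\Delta}\Big[x^{\beta_1}\int_0^xy^{-\beta_1-1}h(y)\,dy+x^{\beta_2}\int_x^\infty y^{-\beta_2-1}h(y)\,dy\Big].$$

Together with Lemma 3.1(c) and (5.1), it gives $|V|+|xV'|=O(1+x^p)$ in both models. With the weights $\tilde u_0$ and $\tilde v_\infty$, the bracket in (A.1) is therefore $O(y^{-\tilde\beta_1})$ at zero and $O(y^{p-\tilde\beta_2})$ at infinity, respectively. Both limits are zero, and the required integrability also follows from (5.1).

(a) Apply Lemma A.1 with $\hat a-a=\frac12(\tilde\sigma^2-\sigma^2)y^2$ and the weights $\tilde u_l$, $\tilde v_r$. The first line of (A.3) is positive for $y>l$ if $l=0$ or $\mu\ge0$. The second is positive for $y<r$ if $r=\infty$ or $\mu\le0$. Since $V>0$ on the band, (A.2) is positive in each case.

(b) Exchange the two models, so that $\hat a-a$ is a negative multiple of $y^2$, and use the weights $u_l$, $v_r$. If $\mu<0$, the first line of (A.3) is negative exactly when $y/l<\Lambda(\sigma)$. If $\mu>0$, the second is negative exactly when $r/y<\Lambda(\sigma)$. So (A.2) is again positive, and the trigger belongs to $C$.

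(c) Let $f\ge0$ be smooth and positive exactly on $(l,r)$. By Dynkin's formula, $\pi=-\tilde{\mathcal L}f$ has $\tilde V=f$, and $\pi=-\mathcal Lf$ has $V=f$.

For the first claim, take $\pi=-\tilde{\mathcal L}f$ and concentrate the integral of $f$ near the trigger ahead of the trend. There the relevant line of (A.3) is negative, and the argument of (b) applies.

For the second claim, take $\pi=-\mathcal Lf$ and concentrate the integral of $f$ near the trigger behind the trend. Since $r/l>\Lambda(\tilde\sigma)$, the relevant line of (A.3), written for $\tilde\sigma$, is positive there. The argument of (a) applies. ∎

**Proof of Corollary 5.1.** Here $\pi=\varepsilon-h$, where $h(x)=x^\theta-\theta x+\theta-1$ is strictly convex and has its minimum, zero, at $x=1$. The set $\{\pi>0\}$ is an interval contained in both waiting regions. By Lemma 3.1(c), these regions are intervals.

Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le\Lambda(\sigma)$. Let $g\ge0$ be smooth, supported in $(1-\eta,1+\eta)$, and equal to $1/\gamma$ near $1$. Near $1$ we have $-\mathcal L(\varepsilon g)=\varepsilon\ge\pi$. Elsewhere $h$ is bounded away from zero, so $-\mathcal L(\varepsilon g)\ge\pi$ for small $\varepsilon$. The same is true of $\tilde{\mathcal L}$.

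By Lemma 3.1(a), both regions lie in $(1-\eta,1+\eta)$. Parts (a) and (b) of Proposition 5.1 complete the proof. ∎

**Proof of Proposition 5.2.** Put $\nu=\gamma/\kappa-1>-1$ and $\varsigma^2=\sigma^2/(2\kappa)$. Let $\varphi_\varsigma$ be the $N(0,\varsigma^2)$ density, and define

$$w(y)=\int_0^\infty t^\nu\varphi_\varsigma(t-y)\,dt .$$

Integration by parts gives $\varsigma^2w''+yw'=\nu w$, which is the equation $\mathcal L^*w=0$.

Both $w$ and $w'$ have Gaussian decay at $-\infty$. For bounded $\pi$, the functions $V$ and $\mathcal LV$ are bounded. Interpolation on intervals of length $1/(1+|y|)$ then gives $V'(y)=O(1+|y|)$. The same holds in the second model, so Lemma A.1 applies to bands $(-\infty,r)$, with either $w$ or $\tilde w$.

(a) If $\nu\ge1$, then $\tilde w$ is the Gaussian smoothing of the convex, non-affine function $t_+^\nu$. Hence $\tilde w''>0$. As $\tilde a-a$ is a positive constant, (A.2) is positive. Lower triggers follow by reflection.

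(b) Let $\nu<1$ and $h=\tilde w/w$. As $y\to\infty$,

$$w(y)=y^\nu\Big(1+\frac{\nu(\nu-1)\varsigma^2}{2y^2}+O(y^{-4})\Big),$$

so $h(y)\to1$. Also, $h<1$ somewhere:

- if $0<\nu<1$, this holds for large $y$, by the expansion;
- if $\nu=0$, then $h(y)=\Phi(y/\tilde\varsigma)/\Phi(y/\varsigma)<1$ for $y>0$, where $\Phi$ is the standard normal distribution function;
- if $\nu<0$, then $h(0)=(\tilde\varsigma/\varsigma)^\nu<1$.

Consequently, $h$ is strictly increasing on some interval $[y_1,y_2]$. Fix $y_0\in(y_1,y_2)$. Choose a continuous $\pi$ that is zero up to $y_1$, positive on $(y_1,y_0)$, negative beyond $y_0$ and eventually equal to $-1$, and such that $\int_{y_1}^{y_2}w\pi=0$.

In either model, waiting until demand reaches $y_0$ shows that $(-\infty,y_0)$ lies in the waiting region. By Lemma 3.1(c), there is no other band. The region is not all of $\mathbb R$, since $G\pi(x)\to-1/\gamma$ as $x\to\infty$. Thus $C=(-\infty,r)$ and $\tilde C=(-\infty,\tilde r)$, with $y_0\le r,\tilde r<\infty$.

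Identity (A.2), applied with two equal models, gives

$$\int_{-\infty}^rw\pi=0\qquad\text{and}\qquad\int_{-\infty}^{\tilde r}\tilde w\pi=0 .$$

Both integrals are strictly decreasing in their upper limit on $[y_0,\infty)$. Hence $r=y_2$. On the other hand,

$$\int_{-\infty}^{y_2}\tilde w\pi=\int_{y_1}^{y_2}\big(h-h(y_0)\big)\,w\pi<0,$$

so $\tilde r<y_2$. ∎

### A.4. Section 6

**Proof of Proposition 6.1.** We first reduce each stage to (2.1). Suppose that $\mathcal W_{j+1}=GF_{j+1}$ with $F_{j+1}$ integrable, which holds for $j+1=N$ with $F_N=\Pi_N$. Put

$$\pi_j=\Pi_j-F_{j+1}+\gamma R_j .$$

By the strong Markov property, $\mathcal W_j-\mathcal W_{j+1}+R_j$ is the value (2.1) for $\pi_j$. Hence $C_j=C(\pi_j)$. Lemma 3.1(c) then gives $\mathcal W_j=GF_j$, with $F_j=\Pi_j-\pi_j1_{D\setminus C_j}$. Therefore

$$\pi_{j-1}=\Pi_{j-1}-\Pi_j+\gamma R_{j-1}+\pi_j1_{D\setminus C_j}. \tag{A.4}$$

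Each $\pi_j$ is integrable, and in case (b) it satisfies (5.1).

We show by backward induction that $\tilde\pi_j\ge\pi_j$ a.e. There is equality for $j=N-1$. Assume the inequality at stage $j$. Then

$$\tilde C(\pi_j)\subset\tilde C(\tilde\pi_j)=\tilde C_j .$$

In case (a), Proposition 4.2 gives $C_j\subset\tilde C(\pi_j)\subset\tilde C_j$. In case (b), each trigger of $C_j$ covered by Proposition 5.1(a) lies in $\tilde C(\pi_j)$, and so in $\tilde C_j$. For $j\ge2$, the assumed form of the two regions then implies $C_j\subset\tilde C_j$.

In both cases, for $j\ge2$, we use that $\pi_j\le0$ a.e. outside $C_j$ to obtain

$$\tilde\pi_j1_{D\setminus\tilde C_j}\ \ge\ \pi_j1_{D\setminus\tilde C_j}\ \ge\ \pi_j1_{D\setminus C_j}\quad\text{a.e.}$$

By (A.4), $\tilde\pi_{j-1}\ge\pi_{j-1}$ a.e. This completes the induction and proves both parts. ∎

**Proof of Corollary 6.1.** The function $\pi_2=\Pi_2+\gamma S$ increases from a negative value to infinity, and $G\pi_2(0+)<0$. As in the proof of Proposition 5.2(b), it follows that $C_2=(\alpha,\infty)$ with $0<\alpha<\infty$.

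By (A.4), $\pi_1=\Pi_1+\gamma(R+S)>0$ on $(0,\alpha]$, and $\pi_1=\Pi_1-\Pi_2+\gamma R$ on $(\alpha,\infty)$. The last expression changes sign exactly once on $(0,\infty)$, from positive to negative. So $\pi_1$ has the same property. Since $G\pi_1(x)\to-\infty$ as $x\to\infty$, we get $C_1=(0,\delta)$ with $0<\delta<\infty$.

These forms hold for every volatility in the stated range. Proposition 6.1(b) gives $\delta\in\tilde C_1$, which is the assertion. ∎
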